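# THE MINIMAL NUMBER OF QUADRATIC MEASUREMENTS FOR VARIABLE SELECTION WITHOUT A PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract:** In sparse regression with quadratic measurements, the parameter is usually identified through a sparsity constraint and estimated with a penalty. We ask how many measurements are needed for the model equations alone to determine every $s$-sparse parameter among all vectors of $\mathbb R^p$. A linear model needs $p$. We show that a quadratic model needs exactly $\min(p,2s+1)$, and that no continuous measurements do better. For $s$ active groups of size $d$ in high dimension, the exact number is $sd+s+1$, or $sd+s$ when sparsity is imposed, whereas a linear model with sparsity imposed needs $2sd$. The optimal designs allow recovery by convex programming. With at least $4s$ variables or groups, the design can also be chosen so that the noiseless least squares loss has no spurious local minimum, and so that all second-order stationary points obey an error bound under noise.

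*Key words and phrases:* Borsuk–Ulam theorem, group sparsity, identifiability, optimization landscape, quadratic measurements.

## 1. Introduction and Motivation

When a regression model has more parameters than observations, its equations normally have many solutions, and a sparsity constraint or penalty is used to choose among them. Fan et al. (2018) extended this approach to quadratic measurements regression (QMR), where the mean response has both a linear and a quadratic term in the parameter. They gave a sufficient condition for identifiability and proved a weak oracle property for $\ell_q$-regularized least squares. Fan et al. (2026) treated further penalties in the purely quadratic case.

The condition of Fan et al. (2018), uniform $2s$-regularity, implies that the linear terms would identify the parameter if the quadratic terms were deleted. It therefore does not reveal what the quadratic terms can contribute. The following examples describe what is known in related settings.

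**Example 1.** In purely quadratic systems, $2s$ generic measurements distinguish real $s$-sparse vectors from one another up to sign, and $4s-2$ distinguish complex ones up to phase. See Akçakaya and Tarokh (2013) and Wang and Xu (2014) for phase retrieval, and Wen, Hu and Huang (2025) for general matrices. These results compare sparse vectors only with sparse vectors, and do not give convex recovery at these sample sizes. Convex relaxations for random designs use of order $s^2\log p$ measurements (Li and Voroninski (2013)), or of order $s$ up to logarithmic factors for incoherent signals and strong linear terms (Cosse (2023)).

**Example 2.** Variables often come in groups of a common size $d$, with complex coefficients corresponding to $d=2$. A signal with $s$ active groups has $sd$ free parameters, but a linear model needs $2sd$ measurements to distinguish all such signals (Eldar and Mishali (2009)).

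**Example 3.** For nonnegative signals a penalty can be unnecessary. By the neighborliness of cyclic polytopes, $2s+1$ linear measurements determine every nonnegative $s$-sparse vector among all nonnegative vectors (Donoho and Tanner (2005)). Slawski and Hein (2013) give statistical counterparts. Applying this to the squared coefficients of a signed vector, and adding $s$ linear measurements for the signs, gives a penalty-free QMR design with $3s+1$ measurements.

In this paper we find the exact number of measurements that QMR requires, with and without a sparsity constraint, for arbitrary group sizes. Without the constraint the answer for ordinary sparsity is $2s+1$, so signed signals cost no more than nonnegative ones. We show that the bound $3s+1$ of Example 3 cannot be improved without cross-products between variables. We then show that the optimal numbers are compatible with convex recovery and, in the unconstrained case, with the absence of spurious local minima.

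Three ideas are borrowed. Our design rests on clearing the denominator of a rational function, the mechanism by which Mullis and Roberts (1976) fit recursive filters to first- and second-order data; see also Anderson and Skelton (1988). The lower bound uses the Borsuk–Ulam theorem with a join construction of van Kampen–Flores type (Matoušek (2003)). The analysis of local minima tests the Hessian on the kernel of the Jacobian, in the spirit of Burer and Monteiro (2005).

Section 2 sets out the model and Section 3 gives the measurement numbers. Section 4 treats the purely quadratic model, and Section 5 treats optimization and noise. A closed-form example and a discussion follow in Sections 6 and 7. Proofs are in the Supplementary Material at the end.

## 2. The Quadratic Measurements Model

We consider
$$y_i=\beta^TZ_i\beta+x_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n, \tag{2.1}$$
where $\beta,x_i\in\mathbb R^p$ and the $Z_i$ are symmetric. We write $y=F(\beta)+\varepsilon$ and $X=(x_1,\dots,x_n)^T$, and call the map $F$ a *QMR design*. The true parameter is $\beta^*$. Our bounds hold for every error vector $\varepsilon$.

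The coordinates are divided into $m$ groups $\beta_{(1)},\dots,\beta_{(m)}$ of sizes $d_1\ge\dots\ge d_m\ge1$. For $1\le s\le m$, let $\Sigma_s$ be the set of vectors with at most $s$ nonzero groups, and put
$$D=d_1+\dots+d_s .$$
*Ordinary sparsity* means that all $d_j=1$, so that $m=p$ and $D=s$.

Throughout, $\|\cdot\|$ is the Euclidean norm, $t^+=\max(t,0)$, and $A\succeq B$ means that $A-B$ is positive semidefinite.

## 3. The Minimal Number of Measurements

### 3.1. Identifiability of $\beta^*$

**Definition 1.** *A map $F:\mathbb R^p\to\mathbb R^n$ is $s$-identifying if it is injective on $\Sigma_s$. It is strongly $s$-identifying if, for every $\beta^*\in\Sigma_s$, the only solution of $F(\beta)=F(\beta^*)$ in $\mathbb R^p$ is $\beta^*$.*

A linear map is strongly $s$-identifying only if $n\ge p$. When $m\ge2s$, it is $s$-identifying only if $n\ge d_1+\dots+d_{2s}$.

**Theorem 1** (Measurement Numbers)**.** *The least $n$ for which an $s$-identifying QMR design exists is*
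$$\min(p,\,D+s).$$
*The least $n$ for which a strongly $s$-identifying QMR design exists is*
$$\min(p,\,D+s+1).$$
*Neither number decreases if all continuous maps $F$ are allowed.*

Thus an unknown support costs one measurement per active group, whatever the group sizes, and dropping the sparsity constraint costs one more. In high dimension the two numbers are $2s$ and $2s+1$ for real sparse vectors. For complex sparse vectors they are $3s$ and $3s+1$ real measurements, with no phase ambiguity.

**Remark 1.** Under ordinary sparsity, minimizing $\|\beta\|_q^q$ subject to the noiseless equations can therefore recover all of $\Sigma_s$ from $2s+1$ measurements, for every $q>0$. No penalty can save more than one of these. In a linear model with fixed $q\le1$ and $s\ge2$, this method needs of order $s\log(p/s)$ measurements (Foucart et al. (2010)).

### 3.2. An optimal design

Choose distinct numbers $t_1,\dots,t_m\in(0,1/s]$ and distinct *nodes* $\xi_1,\dots,\xi_m\in(0,1]$. Append zeros to each group so that it lies in $\mathbb R^{d_1}$, and set
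$$u_\beta(\xi)=\sum_{j=1}^m\frac{\beta_{(j)}}{1+t_j\xi}.$$
Define symmetric matrices $Z_0,\dots,Z_s$ by
$$\beta^TZ_i\beta=\sum_{k=1}^m\xi_k^i\,\|u_\beta(\xi_k)\|^2 .$$
Let $\mathcal V$ be the space of linear functionals
$$\beta\mapsto\sum_{k=1}^m g(\xi_k)^Tu_\beta(\xi_k), \tag{3.1}$$
where $g$ is an $\mathbb R^{d_1}$-valued polynomial of degree less than $s$.

By Lemma 1 below, the $Z_i$ are positive definite and $\dim\mathcal V\le D$. Let the rows of $X$ be a basis of $\mathcal V$, normalized so that $XZ_0^{-1}X^T=I$. Our design is
$$F(\beta)=\big(\beta^TZ_0\beta,\ \dots,\ \beta^TZ_s\beta,\ X\beta\big). \tag{3.2}$$
We write $\|\beta\|_Z=(\beta^TZ_0\beta)^{1/2}$ and $K=3(1+2\|\beta^*\|_Z)$.

**Proposition 1.** *For design* (3.2) *and every $\beta^*\in\Sigma_s$, there is a vector $w^*=(a_0^*,\dots,a_s^*,b^*)$ with $a_0^*=1$, all $a_i^*\ge0$ and $\|w^*\|\le K$, such that*
$$\|\beta-\beta^*\|_Z^2\le w^{*T}\{F(\beta)-F(\beta^*)\}\qquad\text{for all }\beta\in\mathbb R^p. \tag{3.3}$$

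Hence (3.2) is strongly $s$-identifying. Under ordinary sparsity its linear part has rank at most $s$, whereas uniform $2s$-regularity requires rank at least $2s$.

### 3.3. Which terms are needed

The numbers of linear and quadratic measurements in (3.2) are separately optimal.

**Proposition 2.** *If a QMR design with $n<p$ is strongly $s$-identifying, then $\operatorname{rank}X\ge D$, and its matrices $Z_i$ span a space of dimension at least $s+1$.*

Cross-products between variables are also essential.

**Theorem 2** (Diagonal Designs)**.** *Under ordinary sparsity, there is a number $p_0(s)$ such that, for $p\ge p_0(s)$, the least $n$ for a strongly $s$-identifying QMR design with all $Z_i$ diagonal is $3s+1$.*

## 4. Purely Quadratic Model

When $X=0$, the parameter can be determined only up to sign. Under ordinary sparsity, let $N_\pm$ be the least $n$ for which some design with $X=0$ has solution set $\{\beta^*,-\beta^*\}$ for every $\beta^*\in\Sigma_s$.

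**Proposition 3.** *If $p\ge2s+1$, then $2s+1\le N_\pm\le3s$, and $N_\pm\le3s-1$ for even $s$. In particular, $N_\pm=2s+1$ for $s=1,2$.*

The upper bounds combine (3.2) with the classical use of polynomial multiplication in generalized phase retrieval (Wang and Xu (2019)). We have not determined $N_\pm$ for $s\ge3$.

## 5. Optimization and Error Bounds

For design (3.2), write $y=F(\beta^*)+\varepsilon=(y_0,\dots,y_s,\tilde y)$ and define
$$\ell(\beta)=\|F(\beta)-y\|^2,\qquad \ell_+(\beta)=\sum_{i=0}^s\{(\beta^TZ_i\beta-y_i)^+\}^2+\|X\beta-\tilde y\|^2 .$$
The one-sided loss $\ell_+$ is convex and coercive, and has no tuning parameter.

**Theorem 3** (Convex Recovery)**.** *Let $\beta^*\in\Sigma_s$.*

(a) *If $\varepsilon=0$, then $\beta^*$ is the unique solution of the convex program*
$$\min_\beta\ \beta^TZ_0\beta\quad\text{subject to}\quad X\beta=\tilde y,\quad \beta^TZ_i\beta\le y_i\ \ (1\le i\le s). \tag{5.1}$$

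(b) *For every $\varepsilon$, any global minimizer $\hat\beta$ of $\ell_+$ or of $\ell$ satisfies $\|\hat\beta-\beta^*\|_Z^2\le2K\|\varepsilon\|$.*

Program (5.1) does not use $y_0$, so both numbers in Theorem 1 are attained by convex methods.

The ordinary loss $\ell$ is a quartic polynomial and is in general nonconvex. A suitable choice of nodes controls all of its local minima.

**Theorem 4** (No Spurious Local Minima)**.** *If $m\ge4s$, the nodes can be chosen so that the following holds for all $\beta^*\in\Sigma_s$ and all $\varepsilon$. Every $\hat\beta$ with $\nabla\ell(\hat\beta)=0$ and $\nabla^2\ell(\hat\beta)\succeq0$ satisfies*
$$\ell(\hat\beta)\le9\|\varepsilon\|^2,\qquad \|\hat\beta-\beta^*\|_Z^2\le4K\|\varepsilon\|.$$
*In particular, if $\varepsilon=0$, the Hessian has a negative eigenvalue at every stationary point other than $\beta^*$.*

**Corollary 1** (Variable Selection)**.** *Let $\kappa$ be the smallest eigenvalue of $Z_0$, and suppose that each nonzero group of $\beta^*$ has norm at least $\underline c$. If $\|\varepsilon\|<\kappa\underline c^2/(16K)$, then for any $\hat\beta$ as in Theorem* 3(b) *or Theorem* 4,
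$$\{j:\|\hat\beta_{(j)}\|>\underline c/2\}=\{j:\beta^*_{(j)}\ne0\}.$$

This follows because either theorem gives $\|\hat\beta-\beta^*\|<\underline c/2$.

## 6. A Closed-Form Example

Under ordinary sparsity, the same mechanism gives the $2s+1$ measurements
$$\sum_{j,k=1}^p\frac{(jk)^i}{j+k}\,\beta_j\beta_k\quad(0\le i\le s),\qquad\quad \sum_{j=1}^p j^i\beta_j\quad(0\le i<s). \tag{6.1}$$
The $i$th matrix here is the Gram matrix of the functions $j^i\exp(-jx)$ on $(0,\infty)$, so it is positive definite.

Let $\beta^*$ have support $\Gamma$ with $|\Gamma|\le s$. Let $M$ be the combination of these matrices whose coefficients are those of the polynomial $\prod_{l\in\Gamma}(\xi+l^2)$. Then $M$ is positive definite and, for $j\in\Gamma$,
$$M_{jk}=\frac{\prod_{l\in\Gamma}(jk+l^2)}{j+k}=j\prod_{l\in\Gamma\setminus\{j\}}(jk+l^2).$$
This is a polynomial in $k$ of degree less than $s$. Hence both $\beta^TM\beta$ and $\beta^{*T}M\beta$ are linear combinations of (6.1). If $\beta$ and $\beta^*$ have the same measurements, then $(\beta-\beta^*)^TM(\beta-\beta^*)=0$, and so $\beta=\beta^*$.

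For $s=1$ and $u(x)=\sum_j\beta_j\exp(-jx)$, the three measurements are $\int u^2$, $\int u'^2$ and $u(0)$. They detect sparsity through the equality case of the Cauchy–Schwarz bound $u(0)^4\le4\int u^2\int u'^2$, which occurs only for a single exponential.

## 7. Discussion

Quadratic terms can replace the sparsity constraint at the price of one measurement, and no continuous nonlinearity is more economical.

These results concern designs chosen by the experimenter, and the optimal designs above are badly conditioned. The eigenvalue $\kappa$ decays at least exponentially in $m$, so Corollary 1 requires small noise or replicated measurements. We do not claim optimal statistical rates.

The best conditioning attainable with $2s+1$ measurements remains open, as does the value of $N_\pm$ for $s\ge3$. Our threshold $p_0(s)$ in Theorem 2 comes from Ramsey's theorem and is probably far too large.

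## Supplementary Material: Lemmas and Proofs

### S1. The design

For $a\in\mathbb R^{s+1}$, put $f_a(\xi)=\sum_{i=0}^sa_i\xi^i$ and $Z(a)=\sum_{i=0}^sa_iZ_i$. Then
$$\gamma^TZ(a)\beta=\sum_k f_a(\xi_k)\,u_\gamma(\xi_k)^Tu_\beta(\xi_k).$$
If $w=(a,b)$ and $2Z(a)\gamma+X^Tb=0$, completing the square gives
$$w^T\{F(\beta)-F(\gamma)\}=(\beta-\gamma)^TZ(a)(\beta-\gamma). \tag{S.1}$$

**Lemma 1.** *The $m\times m$ matrix $C=[1/(1+t_j\xi_k)]_{k,j}$ is invertible, each $Z_i$ is positive definite, and $\dim\mathcal V\le D$.*

**Proof.** The function $\sum_jc_j/(1+t_j\xi)$ has a numerator of degree less than $m$. If it vanishes at all $m$ nodes, it vanishes identically, and then $c=0$ because the poles are distinct. Thus $C$ is invertible. Applying this to each component of $u_\beta$ shows that each $Z_i$ is positive definite.

Let $m_l=\#\{j:d_j\ge l\}$. The functionals (3.1) generated by the $l$th component of $g$ form a space of dimension at most $s$, and involve only $m_l$ coordinates of $\beta$. Hence $\dim\mathcal V\le\sum_l\min(s,m_l)=D$. ∎

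**Proof of Proposition 1.** Let $\Gamma$ index the nonzero groups of $\beta^*$, and define $a^*$ by
$$f_{a^*}(\xi)=\prod_{j\in\Gamma}(1+t_j\xi).$$
Then $a_0^*=1$, all $a_i^*\ge0$, and $1\le f_{a^*}\le(1+1/s)^s<3$ on $[0,1]$. Therefore $\|a^*\|\le f_{a^*}(1)\le3$ and $Z_0\preceq Z(a^*)\preceq3Z_0$.

The function $g=f_{a^*}u_{\beta^*}$ is a polynomial of degree less than $s$. So the functional $\beta\mapsto\beta^{*T}Z(a^*)\beta$ lies in $\mathcal V$, and there is $b^*$ with $2Z(a^*)\beta^*+X^Tb^*=0$. By the normalization of $X$,
$$\|b^*\|=\sup_{\|\beta\|_Z=1}b^{*T}X\beta\le6\|\beta^*\|_Z .$$
Thus $\|w^*\|\le K$, and (S.1) with $\gamma=\beta^*$ gives (3.3). ∎

**Proof of Theorem 3.** (a) The point $\beta^*$ is feasible. For any feasible $\beta$, inequality (3.3) and the signs of the $a_i^*$ give
$$\|\beta-\beta^*\|_Z^2\le\|\beta\|_Z^2-\|\beta^*\|_Z^2 .$$
So $\beta^*$ is the unique minimizer.

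(b) In both cases $\ell_+(\hat\beta)\le\|\varepsilon\|^2$, because $\ell_+\le\ell$ and $\ell(\beta^*)=\|\varepsilon\|^2$. Since all $a_i^*\ge0$,
$$\|\hat\beta-\beta^*\|_Z^2\le w^{*T}\{F(\hat\beta)-y\}+w^{*T}\varepsilon\le K\{\ell_+(\hat\beta)^{1/2}+\|\varepsilon\|\}\le2K\|\varepsilon\|.\qquad∎$$

### S2. Measurement numbers

We use the Borsuk–Ulam theorem in the following form. If $S$ is a sphere about the origin for a norm on $\mathbb R^N$ and $n<N$, then every continuous map $S\to\mathbb R^n$ takes equal values at some pair $w,-w$.

**Proof of Theorem 1.** *Upper bounds.* Design (3.2) has at most $D+s+1$ components, and is strongly $s$-identifying by Proposition 1. With its first component deleted, it is $s$-identifying by Theorem 3(a). The design $F(\beta)=\beta$ has both properties with $n=p$.

*Lower bounds.* Let $F$ be continuous, and put $k=\min(s,p-D)$. Choose distinct coordinate vectors $e_1,\dots,e_k$ outside the first $s$ groups. Consider
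$$w=(v_1,\dots,v_s,\tau_1,\dots,\tau_k)\in\mathbb R^{D+k},$$
where $v_j$ is regarded as a vector of $\mathbb R^p$ supported on group $j$. Put $\tau_j=0$ for $k<j\le s$, and define
$$\phi(w)=\sum_{j=1}^s(1-\tau_j)^+v_j+\sum_{j=1}^k(\tau_j-1)^+e_j .$$
At most one of the terms with index $j$ is nonzero, so $\phi(w)\in\Sigma_s$.

In $\phi(w)-\phi(-w)$, the coefficient of $v_j$ is $(1-\tau_j)^++(1+\tau_j)^+\ge2$, and the coefficient of $e_j$ is nonzero when $|\tau_j|>1$. Hence $\phi(w)\ne\phi(-w)$ on the sphere $\|w\|_\infty=2$. If $n<D+k$, the Borsuk–Ulam theorem applied to $F\circ\phi$ shows that $F$ is not $s$-identifying. Since $D+k=\min(p,D+s)$, this proves the first lower bound. It also proves the second when $p\le D+s$.

If $p>D+s$, choose one more coordinate vector $e_0$ outside the first $s$ groups. Append a coordinate $\tau_0$ to $w$, and add $(\tau_0-1)^+e_0$ to $\phi$. Again $\phi(w)\ne\phi(-w)$ on the sphere. One of $\pm\tau_0$ is nonpositive, so at least one of these two vectors lies in $\Sigma_s$. Thus $F$ cannot be strongly $s$-identifying when $n<D+s+1$. ∎

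**Proof of Proposition 2.** Since $F(\beta)-F(-\beta)=2X\beta$, the matrix $X$ is injective on the coordinates of any $s$ groups. Hence $\operatorname{rank}X\ge D$.

As $n<p$, there is $h\ne0$ with $Xh=0$. Put $B=(Z_1h,\dots,Z_nh)^T$. If the $Z_i$ span a space of dimension at most $s$, then $\operatorname{rank}B\le s$. So $Bh=-2B\beta^*$ for some $\beta^*$ with at most $s$ nonzero entries. Then
$$F(\beta^*+h)-F(\beta^*)=Xh+B(2\beta^*+h)=0,$$
which is a contradiction. ∎

**Proof of Theorem 2.** *Upper bound.* Measure $\sum_jj^i\beta_j^2$ for $0\le i\le2s$ and $\sum_jj^i\beta_j$ for $0\le i<s$. Suppose that $\beta$ has the same measurements as a vector $\beta^*\in\Sigma_s$ with support $\Gamma$. Then $\sum_j\beta_j^2\prod_{l\in\Gamma}(j-l)^2=0$, so $\beta$ is supported in $\Gamma$. The linear measurements form a Vandermonde system on $\Gamma$, and give $\beta=\beta^*$.

*Lower bound.* Suppose that $n\le3s$ and that $F(\beta)=X\beta+Q(\beta)$ is strongly $s$-identifying, where $Q(\beta)=\sum_jQ_j\beta_j^2$ with $Q_j\in\mathbb R^n$.

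Call a sequence of vectors *homogeneous* if, with $k$ the dimension of its span, all its $k$-term subsequences are bases of that span with the same orientation. A sequence of zeros is homogeneous with $k=0$. By Ramsey's theorem, every sufficiently long sequence in a space of dimension at most $3s$ has a homogeneous subsequence of any prescribed length. To see this, first color the subsets of each size up to $3s$ according to linear independence, and then color the bases by orientation.

Apply this to the columns of $X$, and let $U$ be the span of the retained columns. Any $s$ columns of $X$ are independent, as in the preceding proof, so $\dim U\ge s$. Apply it again to the images of the retained $Q_j$ in $\mathbb R^n/U$. The images that remain span a space $W$ of dimension $k\le2s$. For large $p$, at least $(2s+2)(n+1)$ indices remain.

Among these indices, choose consecutive disjoint blocks $I_0,\dots,I_k,I$ as follows.

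- For odd $l$, the block $I_l$ is a single index, and $h_l$ is its coordinate vector.
- For even $l$, the block $I_l$ has $n+1$ indices, and $h_l\ne0$ is supported on $I_l$ with $Xh_l=0$.
- The block $I$ has $n$ indices, so its columns of $X$ span $U$.

Let $c_l\in W$ be the image of $Q(h_l)$. It is a nontrivial nonnegative combination of the images of $Q_j$, $j\in I_l$. By multilinearity, the determinants obtained by omitting one of $c_0,\dots,c_k$ are nonzero and have the same sign. Hence the $c_l$ span $W$, and Cramer's rule gives
$$\sum_{l=0}^k(-1)^l\theta_lc_l=0\qquad\text{with all }\theta_l>0 .$$
When $k=0$, take $\theta_0=1$.

There are at most $s$ odd values of $l$, so $\beta^*=\frac12\sum_{l\text{ odd}}h_l$ lies in $\Sigma_s$. For $\alpha\in\mathbb R^{k+1}$ and $v$ supported on $I$, define
$$G(\alpha,v)=F\Big(\beta^*-\sum_{l\text{ odd}}\alpha_lh_l+v\Big)+\sum_{l\text{ even}}\alpha_lQ(h_l)-F(\beta^*).$$
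This map vanishes at the origin and takes values in the preimage $V\subseteq\mathbb R^n$ of $W$. At the origin, its derivative in $v$ has image $U$, and its derivative in $\alpha_l$ equals $(-1)^lc_l$ modulo $U$. The full derivative therefore maps onto $V$, and its kernel contains a vector of the form $(\theta,v_0)$.

By the implicit function theorem, the zero set of $G$ contains a curve through the origin with this tangent. So $G$ has a zero $(\alpha,v)$ with all $\alpha_l>0$. Put
$$\beta=\beta^*-\sum_{l\text{ odd}}\alpha_lh_l+v+\sum_{l\text{ even}}\sqrt{\alpha_l}\,h_l .$$
The map $F$ is additive over disjoint supports, and $Xh_l=0$ for even $l$. Hence $F(\beta)=F(\beta^*)$. But $\beta$ differs from $\beta^*$ on $I_0$, which is a contradiction. ∎

**Proof of Proposition 3.** Suppose that $n\le2s$. Apply the Borsuk–Ulam theorem to $h\mapsto F(h^+)$ on the unit sphere of the first $2s+1$ coordinates, where the positive part is taken entrywise. This gives $F(h^+)=F((-h)^+)$ for some $h$. The two vectors have disjoint supports and are not both zero, so they are not equal up to sign. One of them is $s$-sparse, which proves the lower bound.

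For the upper bound, note that $X\beta\in\mathbb R^s$ in (3.2). Replace it by the $2s-1$ coefficients of the square of the polynomial with coefficient vector $X\beta$. These determine $X\beta$ up to sign. The other $s+1$ measurements are even in $\beta$, so Proposition 1 gives $\beta=\pm\beta^*$. For even $s$, regard $X\beta$ as $s/2$ complex coefficients. The square then has $s-1$ complex coefficients, which are $2s-2$ real measurements. ∎

### S3. Local minima

Let $m\ge4s$. Divide the node indices into $2s$ clusters, each with at least two members. Place the nodes of cluster $l$ at distinct points within $\eta$ of the center $l/(2s+1)$. Define
$$\Omega=\Big\{\omega\in\mathbb R^m:\ \sum_k\omega_k\xi_k^i=0\ \text{ for }0\le i<2s\Big\}.$$

**Lemma 2.** *There is $c_0>0$ such that, for each $\delta>0$, the following hold for all sufficiently small $\eta$ and all $a\in\mathbb R^{s+1}$.*

(a) *For every $\mathbb R^{d_1}$-valued polynomial $g$ of degree less than $s$,*
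$$\sum_k|f_a(\xi_k)|\,\|g(\xi_k)\|^2\ge c_0\|a\|\sum_k\|g(\xi_k)\|^2 .$$

(b) *If $\sum_kf_a(\xi_k)^3\omega_k^2\ge0$ for all $\omega\in\Omega$, then $f_a(\xi_k)\ge-\delta\|a\|$ for all $k$.*

**Proof.** By homogeneity, take $a$ and the coefficient vector of $g$ to have norm one.

(a) The polynomial $f_a$ vanishes at no more than $s$ of the $2s$ centers, and $g$ at no more than $s-1$. So the left side is positive when every node is at its center. By compactness and continuity, it is bounded away from zero uniformly for small $\eta$. The sum on the right is uniformly bounded.

(b) Fix $k$. Let $T$ consist of $k$, another index $k'$ in its cluster, and one index from each other cluster, so that $|T|=2s+1$. Put
$$\omega_l=\frac{\xi_k-\xi_{k'}}{\prod_{l'\in T\setminus\{l\}}(\xi_l-\xi_{l'})}\quad(l\in T),\qquad \omega_l=0\quad(l\notin T).$$
These are multiples of the weights of a divided difference of order $2s$, so $\omega\in\Omega$. As $\eta\to0$, the numbers $\omega_k^2$ and $\omega_{k'}^2$ tend to a common positive limit, and the other weights tend to zero. Thus
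$$\|\omega\|^{-2}\sum_lf_a(\xi_l)^3\omega_l^2-f_a(\xi_k)^3\to0,$$
uniformly in $k$ and in $\|a\|=1$. For small $\eta$, the hypothesis therefore gives $f_a(\xi_k)^3\ge-\delta^3$. ∎

**Proof of Theorem 4.** Put $c_1=c_0/18$ and $\delta=c_1/\{6(1+c_1)\}$, and choose the nodes according to Lemma 2. Write
$$r=F(\hat\beta)-y=(a,b),\qquad h=\hat\beta-\beta^*,\qquad \rho=\|\beta^*\|_Z ,$$
so that $F(\hat\beta)-F(\beta^*)=r+\varepsilon$. With $J$ the Jacobian of $F$ at $\hat\beta$, the assumptions on $\hat\beta$ are
$$2Z(a)\hat\beta+X^Tb=0,\qquad \|Jv\|^2+2v^TZ(a)v\ge0\quad\text{for all }v. \tag{S.2}$$

*Step 1: $Z(a)$ is nearly positive semidefinite.* Every group has a first coordinate and $C$ is invertible. So for each $z\in\mathbb R^m$ there is $v$ with $u_v(\xi_k)=(z_k,0,\dots,0)^T$ for all $k$. Let $\hat u_k$ be the first component of $u_{\hat\beta}(\xi_k)$. Testing the equation in (S.2) against these $v$ shows that
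$$f_a(\xi_k)\hat u_k=\pi(\xi_k)\qquad\text{for all }k,$$
for a scalar polynomial $\pi$ of degree less than $s$.

Now take $z_k=f_a(\xi_k)\omega_k$ with $\omega\in\Omega$. For $0\le i\le s$,
$$\hat\beta^TZ_iv=\sum_k\xi_k^i\pi(\xi_k)\omega_k=0 .$$
Also $Xv=0$, because $gf_a$ has degree less than $2s$ for every $g$ in (3.1). Thus $Jv=0$, and (S.2) gives $\sum_kf_a(\xi_k)^3\omega_k^2=v^TZ(a)v\ge0$. By Lemma 2(b),
$$f_a(\xi_k)\ge-\delta\|a\|\ \text{ for all }k,\qquad Z(a)\succeq-\delta\|a\|Z_0. \tag{S.3}$$

*Step 2: a bound on $a$.* Suppose, for a contradiction, that $\|r\|>3\|\varepsilon\|$. Recall that $u_{\beta^*}=g/f_{a^*}$, where $\deg g<s$ and $1\le f_{a^*}\le3$ at the nodes. By (S.3), $f_a\ge|f_a|-2\delta\|a\|$ at the nodes. Lemma 2(a) therefore gives
$$\beta^{*T}Z(a)\beta^*\ge(c_0/9-2\delta)\|a\|\rho^2\ge c_1\|a\|\rho^2 .$$

Split $\varepsilon=(\varepsilon',\varepsilon'')$ in the same way as $r$. The equation in (S.2) gives $\hat\beta^TZ(a)\hat\beta=-\frac12b^TX\hat\beta$, and the normalization of $X$ gives $\|X\beta^*\|\le\rho$. Hence
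$$
\begin{aligned}
\beta^{*T}Z(a)\beta^*&=-\tfrac12b^T(X\beta^*+b+\varepsilon'')-a^T(a+\varepsilon')\\
&\le\tfrac12\|r\|\rho-\tfrac12\|r\|^2+\|r\|\|\varepsilon\|\le\tfrac12\|r\|\rho .
\end{aligned}
$$
Comparing the two bounds yields $\|a\|\rho\le\|r\|/(2c_1)$, which also holds when $\rho=0$. Consequently
$$\delta K\|a\|\le3\delta(1+1/c_1)\|r\|=\tfrac12\|r\|. \tag{S.4}$$

*Step 3: conclusion.* Apply (S.1) with $w=r$, $\gamma=\hat\beta$ and $\beta=\beta^*$. Then use (S.3), (3.3) and (S.4) in turn:
$$r^T(r+\varepsilon)=-h^TZ(a)h\le\delta\|a\|\,\|h\|_Z^2\le\delta K\|a\|\,\|r+\varepsilon\|\le\tfrac12\|r\|(\|r\|+\|\varepsilon\|).$$
The left side is at least $\|r\|(\|r\|-\|\varepsilon\|)$. This gives $\|r\|\le3\|\varepsilon\|$, contrary to the supposition in Step 2.

Therefore $\ell(\hat\beta)=\|r\|^2\le9\|\varepsilon\|^2$, and (3.3) gives $\|h\|_Z^2\le K\|r+\varepsilon\|\le4K\|\varepsilon\|$. ∎

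## References

Akçakaya, M. and Tarokh, V. (2013). New conditions for sparse phase retrieval. arXiv:1310.1351.

Anderson, B. D. O. and Skelton, R. E. (1988). The generation of all $q$-Markov covers. *IEEE Trans. Circuits Syst.* **35**, 375-384.

Burer, S. and Monteiro, R. D. C. (2005). Local minima and convergence in low-rank semidefinite programming. *Math. Program.* **103**, 427-444.

Cosse, A. (2023). In the recovery of sparse vectors from quadratic measurements, the presence of linear terms breaks the square root bottleneck. arXiv:2310.20428.

Donoho, D. L. and Tanner, J. (2005). Sparse nonnegative solution of underdetermined linear equations by linear programming. *Proc. Natl. Acad. Sci. USA* **102**, 9446-9451.

Eldar, Y. C. and Mishali, M. (2009). Robust recovery of signals from a structured union of subspaces. *IEEE Trans. Inform. Theory* **55**, 5302-5316.

Fan, J., Kong, L., Wang, L. and Xiu, N. (2018). Variable selection in sparse regression with quadratic measurements. *Statist. Sinica* **28**, 1157-1178.

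Fan, J., Yang, J., Zhang, X. and Wang, L. (2026). Support recovery and $\ell_2$-error bound for sparse regression with quadratic measurements via weakly-convex-concave regularization. arXiv:2602.17466.

Foucart, S., Pajor, A., Rauhut, H. and Ullrich, T. (2010). The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *J. Complexity* **26**, 629-640.

Li, X. and Voroninski, V. (2013). Sparse signal recovery from quadratic measurements via convex programming. *SIAM J. Math. Anal.* **45**, 3019-3033.

Matoušek, J. (2003). *Using the Borsuk–Ulam Theorem*. Springer, Berlin.

Mullis, C. T. and Roberts, R. A. (1976). The use of second-order information in the approximation of discrete-time linear systems. *IEEE Trans. Acoust. Speech Signal Process.* **24**, 226-238.

Slawski, M. and Hein, M. (2013). Non-negative least squares for high-dimensional linear models: Consistency and sparse recovery without regularization. *Electron. J. Stat.* **7**, 3004-3056.

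Wang, Y. and Xu, Z. (2014). Phase retrieval for sparse signals. *Appl. Comput. Harmon. Anal.* **37**, 531-544.

Wang, Y. and Xu, Z. (2019). Generalized phase retrieval: Measurement number, matrix recovery and beyond. *Appl. Comput. Harmon. Anal.* **47**, 423-446.

Wen, J., Hu, Y. and Huang, M. (2025). Sparse signal recovery from quadratic systems with full-rank matrices. arXiv:2507.07557.
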